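# Normative Ceilings and Aggregate Giving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashidate and Yoshihara model a selfish decision maker whose cost of randomizing depends on the most normative allocation in the menu, and they derive parameter-free sign restrictions on her violations of Regularity. We determine how far these restrictions extend to a population choosing among $n\ge3$ allocations with distinct own payoffs. One survives: the most selfish incumbent never gains when the menu grows. Given any weights, selfish utilities and single-peaked norms, costs can be chosen to reproduce the violations of an arbitrary stochastic choice function with that property if and only if every allocation is the peak of some type. Thus $n$ types suffice, and $n-1$ types do not, whatever their norms. The sizes of menu effects remain restricted. For almost all arrays of signs as $n$ grows, the largest scale at which $K\ge n$ types can produce the array is $\sqrt{\min\{K,2^n\}}/2^n$, up to factors polynomial in $n$. When one most generous tier is added to $m\ge2$ others, we characterize the attainable shares exactly and show that $\lceil m/2\rceil$ types are sufficient and sometimes necessary.

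**Keywords:** Stochastic Choice, Aggregation, Personal Norms, Perturbed Utility, Regularity.
**JEL Classification Numbers:** D11; D64; D81.

## 1 Introduction

### 1.1 Motivation

A violation of *Regularity* occurs when an alternative becomes more likely after the menu is enlarged. Hashidate and Yoshihara (2023, henceforth HY) give a model of giving that says where violations can occur. The cost of randomizing depends on the *normative ceiling*, the highest normative level in the menu. A violation requires the ceiling to rise. It reaches the least selfish incumbents first and never reaches the most selfish one. These are predictions about one person, but a charity that redesigns its donation page, as in HY's opening illustration, sees shares pooled over many donors.

Suppose the page offers gifts of 0, 2 and 5, and a tier of 10 is added. Half the donors are of each of two types.

| | Before: 0, 2, 5 | After: 0, 2, 5, 10 | Incumbents that gain |
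|---|---|---|---|
| Type I | .80, .16, .04 | .50, .40, .06, .04 | 2 and 5 |
| Type II | .40, .32, .28 | .36, .30, .20, .14 | none |
| Pooled | .60, .24, .16 | .43, .35, .13, .09 | 2 only |

Both types obey HY's model, with the same norm (Appendix A.5, Step 1). In the pooled data the gift of 2 gains while the more generous gift of 5 loses. The sign test therefore rejects a model that is true of every donor.

**The gap: which restrictions survive pooling?** The example leaves open whether a better sign test exists. All types rank allocations by own payoff, and each responds to the menu through one scalar, so one might expect some pattern across many nested menus to remain impossible. We show that, for the shares of single alternatives, the restriction on the most selfish incumbent is the only one left.

### 1.2 Overview

We make three contributions. The first is a construction with a matching lower bound (Theorem 2.5). Fix $n\ge3$ allocations and a population's weights, utilities and single-peaked norms. If every allocation is someone's normative ideal, suitable costs generate arbitrary menu effects, up to a common scale, for all alternatives but the most selfish one in each menu. Fewer than $n$ types cannot do this.

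The second contribution determines that scale (Theorem 2.6). For almost all arrays of signs, and up to polynomial factors, it is $2^{-n}$ with $n$ types. It grows with the square root of the number of types and stops growing at $2^{-n/2}$. Pooled data can therefore still refute the model through magnitudes.

The third contribution is the exact test for a donation page that adds one top tier (Theorem 3.1). Shares must fall with the size of the gift, and the new tier must shift giving up in the sense of first-order stochastic dominance. Nothing else is implied.

### 1.3 Related Literature

HY build on the additive perturbed utility (APU) model of Fudenberg, Iijima and Strzalecki (2015). HY's Proposition 3.1 is our starting point, and its use on individual-level data is unaffected by our results.

Theorem 2.5 follows the pattern of the excess demand theorems of Sonnenschein (1973), Mantel (1974) and Debreu (1974), the last of which uses one consumer per good. Our primitives and construction are different. In stochastic choice, Apesteguia and Ballester (2016) show that several models are not closed under aggregation. The closest work we know is Si (2026), who characterizes the convex hulls of simple scalability, moderate utility and weak utility, mainly on binary menus, and develops tests for them. Neither paper concerns normative ceilings.

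The upper bound in Theorem 2.6 combines counting with random sampling in the tradition of Maurey, Barron (1993) and Makovoz (1996). Bubeck, Li and Nagaraj (2021) conjectured a trade-off of the same square-root form for neural networks, in a different setting. The lower bound in Theorem 3.1 counts unimodal summands, an idea studied by Baryshnikov and Ghrist (2011).

### 1.4 Outline

Section 2 presents the model and the results for all menus. Section 3 treats the donation page and discusses what pooled data reveal. Section 4 concludes. Proofs are in Appendix A.

## 2 Aggregation

Fix $n\ge3$ allocations with distinct own payoffs, such as $n$ divisions of a fixed sum. Label them $N=\{1,\dots,n\}$, from the most selfish to the least. A *menu* is a subset of $N$ with at least two elements. Write $a(A)=\min A$ for its most selfish element.

**Model.** Individuals are those of HY's Definition 2.1, observed on $N$.

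**Definition 2.1 (Type).** A *type* consists of selfish utilities $u_1>\dots>u_n$, normative levels $\varphi_1,\dots,\varphi_n$, and a cost $c(p,t)$ whose marginal cost $c_1=\partial c/\partial p$ satisfies two conditions:

1. For each $t$, $c_1(\cdot,t)$ is a $C^1$ increasing bijection from $(0,1)$ to $\mathbb R$.
2. For $t<t'$, the difference $c_1(\cdot,t')-c_1(\cdot,t)$ is non-decreasing, and it is constant on $(0,1)$ if it is constant on $(0,\frac12)$.

With ceiling $\varphi(A)=\max_{x\in A}\varphi_x$, the type chooses the distribution $\rho(\cdot,A)$ that maximizes $\sum_{x\in A}[u_xp_x-c(p_x,\varphi(A))]$.

Equivalently, $\rho(\cdot,A)$ is the unique positive probability vector such that, for some multiplier $\lambda_A$,
$$c_1(\rho(x,A),\varphi(A))=u_x-\lambda_A\qquad(x\in A).\tag{1}$$
In particular, $\rho(x,A)$ is strictly decreasing in the label $x$.

Our impossibility results cover all types. Our constructions use only *scale* costs $c_1(p,t)=\gamma(t)\psi(p)$, with a positive non-decreasing *temperature* $\gamma$ and a *kernel* $\psi$. Condition 2 is automatic for these. We specify $u$, $\varphi$ and $\gamma$ at the finitely many relevant points, and interpolation extends them to HY's domain.

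A norm is *single-peaked* if $\varphi_x$ strictly increases up to some label, its *peak*, and strictly decreases afterwards. The *giving norm* has peak $n$. An inequity-averse norm peaks at the equal split.

**Definition 2.2 (Population).** A *population* is a list of $K$ types with weights $\omega_\theta>0$ summing to one. Its shares are $\bar\rho=\sum_\theta\omega_\theta\rho^\theta$.

### 2.1 Restrictions

For $A\subsetneq B$, an incumbent $x\in A$ *gains* if its probability is strictly higher in $B$, and *loses* if it is strictly lower. A violation of Regularity is a triple $(x,A,B)$ at which $x$ gains. The next lemma is the part of HY's Proposition 3.1 that we need, stated for any nested pair.

**Lemma 2.3 (Individual restrictions).** *For one type and menus $A\subsetneq B$:*

- *(R1) the most selfish incumbent $a(A)$ loses;*
- *(R2) the sign of $\rho(x,B)-\rho(x,A)$ is non-decreasing in $x\in A$;*
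- *(R3) if $\varphi(B)=\varphi(A)$, every incumbent loses.*

Averaging preserves (R1). The remaining comparisons concern the pairs
$$\mathcal P=\{(x,A):x\in A,\ x\ne a(A)\}.$$

**Definition 2.4 (Displaying an array).** An *array* is a function $d:\mathcal P\to[-1,1]$. A population *displays $d$ at scale* $\eta>0$ if there are numbers $b_x$ such that
$$\bar\rho(x,A)=b_x+\eta\,d(x,A)\qquad\text{for all }(x,A)\in\mathcal P.$$

The baseline $b_x$ does not depend on the menu. The array therefore prescribes the signs and the relative sizes of all menu effects on $\mathcal P$.

### 2.2 Results

**Theorem 2.5.** *Fix the weights, selfish utilities and single-peaked norms of $K$ types. The following are equivalent.*

*(a) Every allocation in $N$ is the peak of some type.*

*(b) For every array, there are costs under which the population displays it at some positive scale.*

*(c) For every stochastic choice function $\sigma$ under which the most selfish incumbent never gains, there are costs under which $\bar\rho$ and $\sigma$ have exactly the same violations of Regularity.*

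*Moreover, there is a $\sigma$ as in (c) whose violations are reproduced by no population of fewer than $n$ types, single-peaked or not.*

The theorem requires no heterogeneity in utility. For example, all types may be risk neutral and equally numerous.

**The three steps of the proof.** First, we show that finite data come from a scale cost whenever the probabilities are suitably ordered. This leaves their numerical values largely free.

Second, we give each menu a distinct additive score. A type with peak 1 has shares that fall steeply with the score. The array $d$ can be added as a small perturbation without changing the order.

Third, the type with peak $y\ge2$ raises all its shares on $\mathcal P$ by a fixed amount whenever $y$ is available. These increases cancel the score, and only $d$ remains.

The perturbation in the second step is small, and the next theorem shows that for most arrays it has to be. A *sign array* takes values in $\{-1,1\}$. Let $\eta_K(d)$ be the supremum of the scales at which $d$ is displayed by some population of at most $K$ types, with arbitrary weights, utilities, norms and costs. Put $\eta_K(d)=0$ if there is no such population.

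**Theorem 2.6.** *The following holds for a fraction of sign arrays $d$ that tends to one as $n\to\infty$. If $K<n$, then $\eta_K(d)=0$. For every $K\ge n$,*
$$\frac1{768\,n^9}\cdot\frac{\sqrt{\min\{K,2^n\}}}{2^n}\ \le\ \eta_K(d)\ \le\ 640\,n^3\cdot\frac{\sqrt{\min\{K,2^n\}}}{2^n}.$$
*The lower bound is achieved with single-peaked norms and the common utility $u_x=-x$.*

**Remark 2.7.** Selfishness alone does not force a small scale. With $b_x=(2n-x)/(4n^2)$ and $\eta=1/(10n^2)$, every array defines a stochastic choice function that ranks each menu by own payoff. By HY's Lemma A.1, this is a single APU with unrestricted menu-dependent costs. For large $n$, almost all such functions built from sign arrays lie outside the ceiling model, however many types are pooled.

## 3 Discussion

### 3.1 The Donation Page

Let $A_m=\{1,\dots,m\}$, so that $A_{m+1}$ adds a new most generous tier to $A_m$.

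**Theorem 3.1.** *Let $2\le m<n$, and let $p$ and $q$ be positive probability vectors on $A_m$ and $A_{m+1}$. They are the shares of some population if and only if both are strictly decreasing and*
$$s_j:=\sum_{i\le j}(p_i-q_i)>0\qquad(j=1,\dots,m).\tag{2}$$
*In that case $\lceil m/2\rceil$ types suffice, all with the giving norm but with their own utilities and costs. For every $m$, some such pair requires $\lceil m/2\rceil$ types, whatever their norms.*

Condition (2) is the replacement for (R2) in pooled data. It also has no free parameters, but it concerns cumulative shares. If only the signs of individual changes matter, two types suffice, even for a whole sequence of pages.

**Proposition 3.2.** *Fix two types' weights and selfish utilities. Let the first have the giving norm, and let the second have a cost that ignores the ceiling. For every array, the costs can be chosen so that the population displays it at some positive scale on the menus $A_2\subset\dots\subset A_n$.*

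The characterization in Theorem 3.1 does not extend to three pages.

**Example 3.3.** Consider these shares on $A_5$, $A_6$ and $A_7$:
$$\tfrac1{16}(4,4,4,4,0),\qquad\tfrac1{16}(4,4,2,2,2,2),\qquad\tfrac1{16}(4,3,3,2,2,1,1).$$
They satisfy the weak forms of positivity, monotonicity and (2). The inequalities that bind determine the three vectors uniquely, one after another. So if the triple were a convex combination of limits of individual data, it would itself be such a limit. That contradicts (R2), because in the last expansion allocation 3 gains and allocation 6 loses.

The triple therefore lies outside the closed convex hull of the individual data. Mix it with a sufficiently small weight on any one type. Each consecutive pair of pages then passes the test of Theorem 3.1, yet no population generates all three.

### 3.2 What Pooled Data Do and Do Not Reveal

**The norm: only partly revealed.** HY use the expansion at which a violation occurs to identify the most normative allocation. In pooled data, a violation from $B\setminus\{z\}$ to $B$ shows, by (R3), that some type ranks $z$ strictly first in $B$. Theorem 2.5 shows that this can happen for every $z\in B$ at once, in every menu with at least three elements.

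**Ex-ante fairness: still distinguishable.** HY's examples of ex-ante fairness make the most selfish incumbent gain. Since (R1) survives averaging, no population of their decision makers can imitate those examples.

## 4 Conclusion

HY's sign test extends to unrestricted populations only through its prediction about the most selfish incumbent. With freely chosen costs, exactly $n$ types are needed to remove every other restriction on which alternatives gain. Tests on pooled data must otherwise use cumulative shares or magnitudes.

Three questions remain open. The first is whether the lower bound of Theorem 2.6 holds for every array when $K$ is large. The second is the exact content of the model on three or more donation pages. The third is what survives when all types must use HY's entropy kernel, since our constructions rely on choosing the kernels.

## Appendix A: Proofs

### A.1 Lemma 2.3

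The argument is HY's. Put $D=c_1(\cdot,\varphi(B))-c_1(\cdot,\varphi(A))$. By (1),
$$c_1(\rho(x,B),\varphi(B))-c_1(\rho(x,A),\varphi(B))=\lambda_A-\lambda_B-D(\rho(x,A)).$$
The left side has the sign of $\rho(x,B)-\rho(x,A)$. The right side is non-decreasing in $x$, and it is constant if the ceilings agree. The incumbents' changes have a negative sum, because the added alternatives receive positive probability. All three claims follow. ∎

### A.2 Constructing Types

Given $u$, $\varphi$ and $\gamma$, put
$$v(x,A)=\frac{u_x-u_{a(A)}}{\gamma(\varphi(A))}.$$
This is negative on $\mathcal P$ and zero when $x=a(A)$. For a function $r$ on $\mathcal P$, put $T_r(A)=\sum_{x\in A\setminus\{a(A)\}}r(x,A)$.

A *table* is a positive function on $\mathcal P$. Call a table $r$ *adapted* if, for all $(x,A),(y,B)\in\mathcal P$:

- (A1) $v(x,A)<v(y,B)$ implies $r(x,A)<r(y,B)$;
- (A2) $v(x,A)=v(y,B)$ implies $\operatorname{sign}[r(x,A)-r(y,B)]=\operatorname{sign}[T_r(B)-T_r(A)]$.

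**Lemma A.1 (Realization).** *If $r$ is adapted and $\max r<1/n$, some kernel gives $\rho=r$ on $\mathcal P$. The same holds on any subfamily of menus.*

*Proof.* Put $\rho=r$ on $\mathcal P$ and $\rho(a(A),A)=1-T_r(A)>1/n$. Let $\varepsilon>0$ be smaller than every gap between distinct values of $v$, including the value zero. For all $x\in A$, define
$$V(x,A)=v(x,A)-\varepsilon T_r(A).$$
Since $0<T_r<1$, the function $V$ orders the pairs $(x,A)$ first by $v$ and then by $-T_r$. So does $\rho$, ties included. On $\mathcal P$ this is (A1) and (A2). The remaining probabilities exceed all those on $\mathcal P$ and are ordered by $-T_r$.

Hence there is an increasing $\psi$ with $\psi(\rho(x,A))=V(x,A)$ for all pairs. Only finitely many values are prescribed, so we can take $\psi$ smooth, with positive derivative, and equal to $\ln\frac p{1-p}$ plus a constant near each endpoint. Then (1) holds with $\lambda_A=u_{a(A)}+\varepsilon\gamma(\varphi(A))T_r(A)$. ∎

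Positive multiples of adapted tables are adapted. Given adapted tables $r^\theta$ and weights $\omega_\theta$, apply Lemma A.1 to $\varepsilon r^\theta/\omega_\theta$. This gives a population with
$$\bar\rho=\varepsilon\sum_\theta r^\theta\ \text{ on }\mathcal P,\qquad\text{provided }\varepsilon\max r^\theta<\omega_\theta/n\text{ for all }\theta.\tag{3}$$

**Lemma A.2 (Approximation).** *A table that is a non-decreasing function of $v$ is a limit of adapted tables.*

*Proof.* For $\tau>0$, put
$$r_\tau(x,A)=r(x,A)+\tau v(x,A)-\tau^2t_\tau(A),\qquad t_\tau(A)=\frac{T_r(A)+\tau T_v(A)}{1+\tau^2(|A|-1)}.$$
Summing over $x$ gives $T_{r_\tau}=t_\tau$, so (A2) holds. As $\tau\downarrow0$, the function $t_\tau$ stays bounded. Hence $r_\tau\to r$, and positivity and (A1) hold for small $\tau$. ∎

We next define the scores. Let $S\subseteq I\subsetneq N$, let $\ell=|I|$, and put
$$\zeta_\ell=\frac{2^{\ell-n}}{2n}.$$
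Set $z_y=\zeta_\ell$ on $S$ and $z_y=0$ on $I\setminus S$. On $N\setminus I$, let $z_y$ take each of the values $n2^j\zeta_\ell$, $0\le j<n-\ell$, once. Then $\sum_yz_y<\frac12$. Define
$$w_y=n^2-y+z_y,\qquad W(A)=\sum_{y\in A}w_y.$$
We use four facts.

- (W1) All values of $W$ are multiples of $\zeta_\ell$ and lie in $(1,n^3)$.
- (W2) The fractional part of $W(A)$ determines $A\setminus I$ and $|A\cap S|$, because $|A\cap S|<n$.
- (W3) We have $w_y-w_{y+1}\ge\frac12$ and $w_1-w_n\le n-\frac12$.
- (W4) If $|B|>|A|$, then $W(B)-W(A)\ge n^2-n(n+1)/2\ge n$.

Call $g:\mathcal P\to\mathbb R$ *admissible for* $(I,S)$ if $|g|\le\zeta_\ell/3$, if $g(x,\cdot)=0$ for $x\in I$, and if each $g(x,A)$ depends on $A$ only through $A\setminus I$ and $|A\cap S|$. When $I=\varnothing$, only the bound is a restriction.

**Lemma A.3 (Encoding types).** *Take any utility and any norm that is strictly decreasing in the label. Let $g$ be admissible, and let $h_1,\dots,h_n\ge0$ satisfy $h_a-h_{a+1}\ge4n^4$. For some strictly increasing temperature, the table*
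$$r(x,A)=h_{a(A)}+4n^3w_x-W(A)+g(x,A)$$
*is adapted.*

*Proof.* Here $\varphi(A)=\varphi_{a(A)}$. Choose the temperature so that
$$\frac{\gamma(\varphi_a)}{\gamma(\varphi_{a+1})}>\frac{u_1-u_n}{\min_y(u_y-u_{y+1})}\qquad(a<n).$$
Then $v(x,A)$ depends only on $(a(A),x)$ and is strictly decreasing in the lexicographic order of this pair.

The term $-W+g$ lies in $(-n^3-1,0)$, so $r$ is positive. If $a(A)=a(B)$ and $x<y$, then (W3) gives $r(x,A)-r(y,B)>2n^3-(n^3+1)>0$. If $a(A)<a(B)$, then
$$r(x,A)-r(y,B)>4n^4-4n^3(n-\tfrac12)-(n^3+1)>0.$$
This proves (A1).

For (A2), let $a(A)=a(B)=a$, and let $x\ne a$ belong to both menus. We have
$$T_r(A)=(|A|-1)\bigl(h_a-W(A)\bigr)+4n^3\bigl(W(A)-w_a\bigr)+T_g(A).$$
Suppose $W(A)=W(B)$. Then $|A|=|B|$ by (W4). Admissibility and (W2) give $g(x,A)=g(x,B)$ and $T_g(A)=T_g(B)$. Both differences in (A2) are zero.

Otherwise we may assume $\Delta:=W(B)-W(A)>0$. Then $\Delta\ge\zeta_\ell$ and $|B|\ge|A|$, and
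$$r(x,A)-r(x,B)\ge\Delta-\tfrac23\zeta_\ell>0.$$
The quantity $(|B|-1)W(B)-(|A|-1)W(A)$ is at most $n\Delta$ if the sizes agree. Otherwise it is at most $n^4\le n^3\Delta$, by (W4). Also $|T_g(B)-T_g(A)|\le n\Delta$. Therefore
$$T_r(B)-T_r(A)\ge(4n^3-n^3-n)\Delta>0.\qquad∎$$

Let $\delta(u)>0$ be the smallest gap between distinct values of $u_x-u_a$ with $a<x$.

**Lemma A.4 (Offsetting types).** *Take any utility and any norm with a unique maximizer $y$. Let $L>0$ and $0\le\beta\le L\delta(u)$. For some strictly increasing temperature, the table*
$$r(x,A)=1+L\,(u_x-u_{a(A)}+u_1-u_n)+\beta\,\mathbf 1[y\in A]$$
*is a limit of adapted tables.*

*Proof.* Choose $\gamma$ strictly increasing and so close to 1 that every strict inequality between utility differences $u_x-u_{a(A)}$ is preserved by $v$. Suppose $v(x,A)\le v(x',B)$. Either the first utility difference is smaller by at least $\delta(u)$, or the two are equal. If they are equal, then $\varphi(A)\le\varphi(B)$ because they are negative, and so $\mathbf 1[y\in A]\le\mathbf 1[y\in B]$. In both cases $r(x,A)\le r(x',B)$. Apply Lemma A.2. ∎

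**Lemma A.5 (Cancellation).** *Take $E\ge1$ encoding types, with functions $g^j$ admissible for pairs $(I_j,S_j)$, where $I_1=\varnothing$ and $|g^1|\le\zeta_0/6$. Take offsetting types whose maximizers include $2,\dots,n$. There are temperatures, adapted tables $r^\theta$ and numbers $b_x$ such that*
$$\sum_\theta r^\theta(x,A)=b_x+\sum_{j=1}^Eg^j(x,A)\qquad\text{on }\mathcal P.$$
*If there are $n-1$ offsetting types, all with $u_x=-x$, we can also require $\sum_\theta\max r^\theta\le16En^5$.*

*Proof.* Let $w^j$ and $W^j$ be the scores for $(I_j,S_j)$. Let $U$ be the sum of the offsetting types' utilities. Choose $L$ so that $L\delta(u^\theta)\ge n^2$ for each offsetting type and $L(U_a-U_{a+1})\ge4n^4$ for each $a$.

For each $y\ge2$, give one offsetting type with maximizer $y$ the coefficient $\beta=\sum_jw^j_y\le En^2$. Give the other offsetting types $\beta=0$. Use the tables of Lemma A.4 with $EL$ in place of $L$, and put
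$$h^j_a=L(U_a-U_n)+w^j_1\,\mathbf 1[a=1].$$
Since $1\in A$ exactly when $a(A)=1$, the offsetting tables sum to a function of $x$ plus
$$\sum_j\bigl(W^j(A)-h^j_{a(A)}\bigr).$$

Replace them by adapted tables whose uniform errors total at most $\zeta_0/6$, and let $e$ be the resulting change in their sum. Give encoding type $j$ the table of Lemma A.3 with $h^j$ and $g^j$, except that the first uses $g^1-e$. This function is admissible because $I_1=\varnothing$. The terms $h^j$, $W^j$ and $e$ now cancel.

In the special case we can take $L=6n^3$. Each offsetting table is then at most $6En^4$, and each encoding table is at most $10n^5$. ∎

### A.3 Theorem 2.5

*(a) implies (b).* A single-peaked norm with peak 1 is strictly decreasing. Use one such type as the only encoding type, with $g^1=\zeta_0d/6$, and use all the others as offsetting types. By Lemma A.5 and (3), the population displays $d$ at scale $\varepsilon\zeta_0/6$ for small $\varepsilon>0$.

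*(b) implies (c).* Let $d$ be the restriction of $\sigma$ to $\mathcal P$. If $(x,A)\in\mathcal P$ and $A\subsetneq B$, then $(x,B)\in\mathcal P$ and
$$\bar\rho(x,B)-\bar\rho(x,A)=\eta\,[\sigma(x,B)-\sigma(x,A)].$$
The incumbent $a(A)$ gains under neither rule.

*(c) implies (a), and the last assertion.* Put $\sigma(x,A)=|A|/n^3$ on $\mathcal P$, and give the remaining probability to $a(A)$. In every expansion the most selfish incumbent loses and all the others gain. Since $n\ge3$, there is a violation from $N\setminus\{z\}$ to $N$ for every $z$.

In any population with these violations, some type has a violation at each such expansion. By (R3), $z$ is the unique maximizer of that type's norm. Different allocations $z$ require different types. ∎

### A.4 Theorem 2.6

Draw the entries of $d$ independently and uniformly from $\{-1,1\}$. Each of the three parts below uses an event that does not depend on $K$ and whose probability tends to one.

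**Fewer than $n$ types.** For each $z$, there are $n-2$ labels $x$ with $(x,N\setminus\{z\})\in\mathcal P$. Each satisfies $d(x,N)>d(x,N\setminus\{z\})$ independently with probability $\frac14$. Except with probability at most $n(3/4)^{n-2}$, displaying $d$ therefore requires a violation from $N\setminus\{z\}$ to $N$ for every $z$. As in Appendix A.3, this requires $n$ types.

**The lower bound.** Use $u_x=-x$, single-peaked norms and $n-1$ offsetting types. In (3), choose weights proportional to $\max r^\theta$. By Lemma A.5, we may take
$$\varepsilon=\frac1{32En^6}.$$
With $E=1$ and $g^1=\zeta_0d/6$, a population of $n$ types displays any array at scale $2^{-n}/(384n^7)$. This proves the bound for $n\le K<2n$.

For larger $K$ we divide $d$ among many encoding types. Set $d(x,A)=0$ when $x=\min A$. For every $x\ge2$ and $0\le\ell\le n-1$, fix a set $I=I_{x,\ell}\subseteq N\setminus\{x\}$ of size $\ell$. For $S\subseteq I$ and $x\in C\subseteq N\setminus I$, put
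$$\hat d_{x,S}(C)=2^{-\ell}\sum_{R\subseteq I}(-1)^{|R\cap S|}\,d(x,C\cup R).$$
Fourier inversion on the subsets of $I$ gives
$$d(x,A)=\sum_{S\subseteq I}(-1)^{|A\cap S|}\,\hat d_{x,S}(A\setminus I).\tag{4}$$
By Hoeffding's inequality, a coefficient exceeds $2\sqrt n\,2^{-\ell/2}$ in absolute value with probability at most $2e^{-2n}$. There are at most $n^22^{n-1}$ coefficients over all $x$ and $\ell$. So with probability tending to one, none exceeds its bound.

Given $K\ge2n$, take the largest $\ell\le n-1$ with $2n2^\ell\le K$. Then $2^\ell\ge\min\{K,2^n\}/(4n)$. Put $\mu=\zeta_\ell2^{\ell/2}/(6\sqrt n)$.

Let the first encoding type have $g^1=0$. For each $x\ge2$ and $S\subseteq I_{x,\ell}$, add an encoding type with
$$g^{x,S}(y,A)=\mathbf 1[y=x]\;\mu\,(-1)^{|A\cap S|}\,\hat d_{x,S}(A\setminus I_{x,\ell}).$$
This function is admissible for $(I_{x,\ell},S)$. By (4), these functions sum to $\mu d$.

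We have $E=1+(n-1)2^\ell\le n2^\ell$, so the population has at most $2n2^\ell\le K$ types. It displays $d$ at scale
$$\varepsilon\mu\ \ge\ \frac{2^{\ell/2-n}}{384\,n^{17/2}}\ \ge\ \frac{\sqrt{\min\{K,2^n\}}}{768\,n^9\,2^n}.$$

**The upper bound.** Let $\mathcal S$ be the family of menus that strictly contain $\{1,2\}$, and put $J=|\mathcal S|=2^{n-2}-1\ge2^n/8$. If a population displays $d$ at scale $\eta$, then for some number $b$,
$$d(2,A)\,[\bar\rho(2,A)-b]\ge\eta\qquad(A\in\mathcal S).\tag{5}$$
We use nothing else about $d$.

*Step 1: counting layers.* A *layer* is a set $\{A\in\mathcal S:\rho(2,A)>p\}$, for some type and some $p\in(0,1)$. The empty set is a layer, as $p=\frac12$ shows.

Let $F_t$ be the inverse of $c_1(\cdot,t)$. On a menu with ceiling $t$, (1) shows that $\rho(2,A)>p$ exactly when $\lambda_A<u_2-c_1(p,t)$. Since the probabilities sum to one, this is equivalent to
$$\sum_{y\in A}F_t\bigl(u_y-u_2+c_1(p,t)\bigr)<1.$$
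For fixed $t$, this is a linear threshold condition on the indicator vector of $A\setminus\{1,2\}$.

By Chow's (1961) theorem, a threshold function on $\{0,1\}^k$ is determined by the number and the vector sum of the points at which it equals one. For $k=n-2$ there are therefore at most $(2^k+1)^{k+1}\le2^{n^2}$ such functions. A layer is specified by a linear order on $N$ that refines the norm, together with one threshold function for each possible highest element of the menu. Hence there are at most $n!\,2^{n^3}\le2^{2n^3}$ layers.

*Step 2: approximation by few layers.* Put
$$\Delta=\max\Bigl\{\frac\eta{2\sqrt K},\ \frac{\eta^2}{16}\Bigr\}.$$
Draw independent $\xi_\theta$, uniform on $(0,1)$. For each type $\theta$, select its layers at all heights $\Delta(j+\xi_\theta)/\omega_\theta<1$ with $j=0,1,\dots$. Counted with multiplicity, the expected number of selected layers is $1/\Delta$.

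Let $Z(A)$ count the selected layers that contain $A$. With $s=\omega_\theta\rho^\theta(2,A)/\Delta$, type $\theta$ contributes $\lfloor s\rfloor$ plus a Bernoulli variable of mean $s-\lfloor s\rfloor$. This contribution has mean $s$ and variance at most $\min\{\frac14,s\}$. Therefore
$$\mathbb E[\Delta Z(A)]=\bar\rho(2,A),\qquad\operatorname{Var}[\Delta Z(A)]\le\min\{K\Delta^2/4,\ \Delta\}\le\eta^2/16.$$

By Chebyshev's inequality and (5), the rule "$d(2,A)=1$ if and only if $Z(A)>b/\Delta$" fails at a given menu with probability at most $\frac1{16}$. By Markov's inequality, it fails at more than $J/4$ menus with probability at most $\frac14$. More than $2/\Delta$ layers are selected with probability at most $\frac12$. So some outcome uses at most $2/\Delta$ layers and makes at most $J/4$ errors.

*Step 3: few arrays have such an approximation.* Put $M=\lfloor J/(20n^3)\rfloor$. Consider rules that ask whether at least $k$ members of a list of at most $M$ layers contain $A$. Padding the list with empty layers shows that there are at most $(M+2)2^{2n^3M}$ such rules.

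Each rule is within $J/4$ errors of at most $2^{0.82J}$ sign functions on $\mathcal S$, since the binary entropy of $\frac14$ is below $0.82$. Together the rules approximate at most $(J+2)2^{0.92J}=o(2^J)$ sign functions.

With probability tending to one, $d(2,\cdot)$ is not among them. Step 2 then forces $2/\Delta\ge M+1$, so that $\Delta\le40n^3/J\le320n^32^{-n}$. By the definition of $\Delta$,
$$\eta\le640\,n^3\sqrt K\,2^{-n}\qquad\text{and}\qquad\eta\le72\,n^{3/2}\,2^{-n/2}.$$
These two inequalities give the upper bound. ∎

### A.5 Theorem 3.1

**Necessity.** For one type, both vectors are strictly decreasing by (1). By (R2), the sequence $s_j$ first rises and then falls, where the falling part may be absent. Thus
$$s_j\ge\min\{s_i,s_k\}\qquad(i<j<k).\tag{6}$$
Also $s_1>0$ by (R1), and $s_m=q_{m+1}>0$. Hence (2) holds. Averaging preserves strict monotonicity and (2).

**Sufficiency, Step 1: one type.** Say that a pair of positive, strictly decreasing probability vectors *crosses at* $k\in\{2,\dots,m+1\}$ if $p_i>q_i$ for $i<k$ and $p_i<q_i$ for $k<i\le m$. We show that one type with the giving norm generates any such pair.

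Let $G:\mathbb R\to\mathbb R$ interpolate the values $G(p_i)=q_i$ linearly, with slope $\frac12$ outside $[p_m,p_1]$. It is an increasing homeomorphism. By the crossing condition, $G(s)-s$ has a unique zero $\pi$, and it is positive to the left of $\pi$ and negative to the right.

There is an increasing homeomorphism $H$ of $\mathbb R$ with $H\circ G=H/2$. To construct it, map $[G(\pi+1),\pi+1]$ affinely onto $[\frac12,1]$ and $[\pi-1,G(\pi-1)]$ affinely onto $[-1,-\frac12]$. The forward and backward iterates of these intervals tile $\mathbb R\setminus\{\pi\}$. Extend $H$ by the functional equation and put $H(\pi)=0$.

Set $u_i=2H(q_i)$ for $i\le m+1$. This is strictly decreasing, and $u_i=H(p_i)$ for $i\le m$. Take temperatures 1 on $A_m$ and 2 on $A_{m+1}$, and a kernel that agrees with $H$ at all the $p_i$ and $q_i$. Then (1) holds with both multipliers equal to zero.

**Sufficiency, Step 2: decomposition.** Let $K=\lceil m/2\rceil$, and write $\nu^k$ for the uniform distribution on $\{1,\dots,k\}$. For each $\theta\le K$, choose a pair $(\hat p^\theta,\hat q^\theta)$ that crosses at $2\theta$. Any positive, strictly decreasing pair close enough to $(\nu^{2\theta-1},\nu^{m+1})$ will do. For small $\varepsilon>0$, the pair
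$$(p',q')=\frac{(p,q)-\varepsilon\sum_\theta(\hat p^\theta,\hat q^\theta)}{1-K\varepsilon}$$
is still positive and strictly decreasing and still satisfies (2).

Write $p'=\sum_{k\le m}\alpha_k\nu^k$ and $q'=\sum_{l\le m+1}\beta_l\nu^l$ as convex combinations. Let $Y=1/k$ with probability $\alpha_k$, and let $X=1/l$ with probability $\beta_l$. With $p'_{m+1}=0$, we have for $j=1,\dots,m+1$
$$\mathbb E\min\{X,1/j\}=\frac1j\sum_{i\le j}q'_i\ \le\ \frac1j\sum_{i\le j}p'_i=\mathbb E\min\{Y,1/j\}.$$
As functions of $s$, the expectations $\mathbb E\min\{X,s\}$ and $\mathbb E\min\{Y,s\}$ are linear between the points $1/j$. They agree below $1/(m+1)$ and are constant above 1. Hence the first is at most the second for every $s$.

By Strassen's theorem, this inequality for all $s$ implies that $X$ and $Y$ have a coupling with $\mathbb E[X\mid Y]\le Y$ (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A). Put $q^{(k)}=\mathbb E[\nu^{1/X}\mid Y=1/k]$, so that $q'=\sum_k\alpha_kq^{(k)}$. The vector $q^{(k)}$ is non-increasing, and its first entry is at most $1/k$. Consequently $\nu^k_i\ge q^{(k)}_i$ for $i\le k$, and $\nu^k_i\le q^{(k)}_i$ for $i>k$.

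Define weights $\omega_\theta$ and pairs of probability vectors by
$$\omega_\theta\,(p^\theta,q^\theta)=\varepsilon(\hat p^\theta,\hat q^\theta)+(1-K\varepsilon)\sum_{k\in\{2\theta-1,\,2\theta\},\ k\le m}\alpha_k\,(\nu^k,q^{(k)}).$$
These terms sum to $(p,q)$, and $(p^\theta,q^\theta)$ crosses at $2\theta$. Step 1 supplies the types.

**The number of types.** Fix a positive, strictly decreasing $p$. Put $s_0=0$, and for $1\le j\le m$ let $s_j=\varepsilon$ if $j$ is odd and $s_j=\varepsilon^2$ if $j$ is even. Set $q_j=p_j-s_j+s_{j-1}$ and $q_{m+1}=s_m$. For small $\varepsilon<1/m$, the pair satisfies the conditions of the theorem.

Suppose $K<\lceil m/2\rceil$ types generate it. At each odd $j$, some type has $\omega_\theta s^\theta_j\ge\varepsilon/K$. There are $\lceil m/2\rceil$ odd indices, so one type does so at two of them, say $i<k$. By (6), that type contributes at least $\varepsilon/K>\varepsilon^2$ at the even index $i+1$. All other contributions are positive, which contradicts $s_{i+1}=\varepsilon^2$. ∎

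### A.6 Proposition 3.2

For $2\le x\le j\le n$, put
$$r^1(x,A_j)=4n(n+1-x)+3j+d(x,A_j),\qquad r^2(x,A_j)=6n(n+1-x)-3j.$$
Give the first type a strictly increasing temperature close to 1. Its values $v(x,A_j)$ are distinct and are ordered first by $-x$ and then by $j$. The table $r^1$ has the same order, so it is adapted.

Give the second type a constant temperature. Its $v$ depends only on $x$, and (A1) holds. For fixed $x$, the table $r^2$ strictly decreases in $j$, while
$$T_{r^2}(A_{j+1})-T_{r^2}(A_j)=6n(n-j)-6j>0\qquad(j<n).$$
So (A2) holds as well. Finally, $r^1+r^2=10n(n+1-x)+d$, and (3) completes the proof. ∎
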